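\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[A critical Hurst parameter]{A critical Hurst parameter for partial information with infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The unit increments of an $N$-dimensional fractional Brownian motion with Hurst parameter $H>\frac12$ are observed in Gaussian noise. For quadratic observations we prove that forgetting of initial information has the exact threshold $N(H-\frac12)^2=2$. Below it the filter is stable at every positive noise level. Above it, at small noise, one initial bit allows the increments to be tracked for ever. We also prove stability for every continuous observation function of finitely many increments, under an explicit condition on $N$ and $H$ which is sharp to leading order as $N\to\infty$. An infinite horizon control problem with the same threshold concludes the paper.
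\end{abstract}

\maketitle

\section{Introduction}

Let $X(t)$ be a controlled diffusion driven by an $N$-dimensional fractional Brownian motion $B$ with Hurst parameter $H\in(\frac12,1)$. Suppose that
\[
J(u)=E\left[\int_0^\infty f(t,X(t),u(t))\,dt\right]
\]
is to be maximized over controls adapted to a subfiltration $\cE_t$. Haadem \cite{Haa} gives a sufficient maximum principle for this problem. It is formulated through conditional expectations given $\cE_t$ and a transversality condition at infinity. We ask what happens to such conditional expectations at infinity. Can information received at time zero keep its value for ever, when everything received later is blurred by noise?

We let the controller observe
\begin{equation}\label{eq:obs}
Y_k=h(Z_k,\dots,Z_{k-w})+\sigma W_k,\qquad Z_k=B_k-B_{k-1}.
\end{equation}
Here $w\ge0$ is an integer, $h$ is continuous, $\sigma>0$, and the $W_k$ are standard Gaussian vectors, independent of each other and of $B$. The \emph{quadratic observation} is the case $w=1$, $h(z)=zz^T$, $z\in\R^{2N}$. It measures variances and covariances, but not the overall sign. The filter is \emph{stable} if knowing $(Z_k)_{k\le0}$ in addition to $Y_1,\dots,Y_n$ is asymptotically useless for estimating $Z_n$. Put
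\begin{equation}\label{eq:beta}
d=H-\frac12,\qquad \beta_0=\frac{Nd^2}{2},\qquad \beta_1=\frac{Nd\tan(\pi d)}{2\pi}>\beta_0 .
\end{equation}
We prove the following.
\begin{enumerate}
\item If $\beta_1<1$, the filter is stable for all $w$, $h$ and $\sigma$ (Theorem \ref{thm:all}).
\item If $\beta_0<1$, the sign is forgotten for every even $h$, and the quadratic filter is stable for all $\sigma$ (Theorem \ref{thm:even}).
\item If $\beta_0>1$ and $\sigma$ is small, the quadratic filter is unstable. One initial bit then gives an estimate of $Z_n$ whose error is small uniformly in $n$ (Theorem \ref{thm:bit}).
\end{enumerate}
Thus the quadratic model has the critical Hurst parameter
\[
H_c=\frac12+\sqrt{\frac2N},
\]
which is less than one exactly when $N\ge9$. By (1) and (3), the first value of $H$ beyond which some filter of the form \eqref{eq:obs} loses stability is $\frac12+\sqrt{2/N}\,(1+O(1/N))$ as $N\to\infty$. Theorem \ref{thm:control} shows that $H_c$ also decides whether initial information can have a long-run value in a linear quadratic control problem. We do not settle the case $\beta_0=1$, general $h$ when $\beta_0<1\le\beta_1$, or large $\sigma$ when $\beta_0>1$. Observations in continuous time are not treated.

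The stability question goes back to Blackwell \cite{Bla} and Kunita \cite{Kun}, whose argument has a gap found in \cite{BCL}. Van Handel \cite{vH09} and Tong and van Handel \cite{TvH} proved stability for absolutely regular signals with nondegenerate observations. Fractional noise is not absolutely regular, since by self-similarity the correlation between $B_n$ and $B_{3n}-B_{2n}$ does not decay. Outside that class, van Handel \cite{vH12} built an unstable filter from a random walk in random scenery. Rebeschini and van Handel \cite{RvH} found a transition in the noise level for a sign-symmetric model with infinitely many observed coordinates. These counterexamples, both descendants of Blackwell's, are the closest earlier work. Neither identifies a critical point. Garban and Sep\'ulveda \cite{GS} found a related reconstruction transition for the planar Gaussian free field.

The constant $\beta_0$ arises as follows. From $n$ increments on each side of a given time, a change of sign at that time is detected with error probability about $n^{-\beta_0}$, and there are $n$ times to examine. This is the balance of energy and entropy known from the Ising chain with inverse square interaction \cite{Tho,FS,ACCN}. For stability we show that, below the threshold, the noise has exceptional times at which past and future decouple. The idea is related to uniqueness criteria for chains with long memory \cite{Ber,BCJO}, and the proof uses the truncated second moment method of multiplicative chaos \cite{Bes}. For instability we construct a multiscale decoder, in the spirit of \cite{AMMSS} and of the renormalization in \cite{DGT}. To reach the exact constant, it carries a confidence from one scale to the next and uses cancellation between its own errors.

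\section{Preliminaries}

Throughout, $H\in(\frac12,1)$, and $B$ is two-sided with independent coordinates. We write $\lesssim$ for an inequality up to a constant, $\asymp$ for such inequalities in both directions, and $\|\cdot\|_q$ for the norm of $L^q(P)$. Let
\[
\cY=\sigma(Y_k:k\le0),\qquad \cZ_t=\sigma(Z_k:k\le t),\qquad \cT=\bigcap_{t\le0}(\cY\vee\cZ_t).
\]

\begin{definition}[Stability]
The filter is stable if, for every bounded Borel function $\varphi$,
\[
E\big|E[\varphi(Z_n)\,|\,\cZ_0,Y_1,\dots,Y_n]-E[\varphi(Z_n)\,|\,Y_1,\dots,Y_n]\big|\longrightarrow0 .
\]
\end{definition}
Given $\cZ_0$, the observations $Y_k$, $k\le0$, carry no further information. By stationarity and martingale convergence, stability is therefore equivalent to
\begin{equation}\label{eq:stab}
E[\varphi(Z_0)\,|\,\cT]=E[\varphi(Z_0)\,|\,\cY]\qquad\text{for all bounded Borel }\varphi .
\end{equation}

\subsection{Prediction of fractional noise}
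Each coordinate of $Z$ has covariance $r(k)\sim H(2H-1)|k|^{2d-1}$. With respect to $dx/2\pi$ its spectral density is $\mathsf f(x)=|1-e^{ix}|^{-2d}g(x)$, where
\[
g(x)=g(0)\,|1-e^{ix}|^{2H+1}\sum_{k\in\mathbb Z}|x+2\pi k|^{-2H-1},\qquad g(0)=\sin(\pi H)\Gamma(2H+1).
\]
Near zero, $g$ is a smooth function plus $|x|^{2H+1}$ times a smooth function. Elsewhere it is smooth, and it is positive. Hence $\sum k^2|\hat g_k|<\infty$. By the Wiener--L\'evy theorem the same holds for $\log g$, and for the outer function $c(z)$ with $|c|^2=1/g$ and $c(0)>0$. Put $\sum_{k\ge0}a_kz^k=(1-z)^dc(z)$. Then the vectors
\begin{equation}\label{eq:AR}
e_j=\sum_{k\ge0}a_kZ_{j-k}
\end{equation}
are the standard Gaussian innovations of $Z$, and $a_k\sim g(0)^{-1/2}k^{-1-d}/\Gamma(-d)$.

Let $D_n(\psi)$ be the $n\times n$ Toeplitz determinant with symbol $\psi$. We use the Fisher--Hartwig asymptotics \cite{Wid,DIK}: if $\psi=|1-e^{ix}|^{2s}e^{V}$, where $s>-\frac12$ and $V$ is real with $\sum k^2|\hat V_k|<\infty$, then $D_n(\psi)\sim Ce^{n\hat V_0}n^{s^2}$ with $C>0$. In our case
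\begin{equation}\label{eq:FH}
a_0^{2n}D_n(\mathsf f)\asymp n^{d^2},\qquad a_0^{-2n}D_n(1/\mathsf f)\asymp n^{d^2}.
\end{equation}

For $j>t$ split the innovation as $e_j=\theta^t_j+\varepsilon^t_j$, where
\[
\theta^t_j=\sum_{k\le t}a_{j-k}Z_k,\qquad \varepsilon^t_j=\sum_{t<k\le j}a_{j-k}Z_k .
\]
Let $\Sigma$ be the covariance matrix of one coordinate of $(\theta^t_{t+\ell})_{\ell\ge1}$, and let $v_\ell=\Sigma_{\ell\ell}$. The innovations after $t$ are independent of $\cZ_t$, so one coordinate of $(\varepsilon^t_{t+\ell})_{\ell\ge1}$ has covariance $I+\Sigma$.

\begin{lemma}\label{lem:theta}
The matrix $\Sigma$ is bounded on $\ell^2$, and $v_\ell\sim d\tan(\pi d)/(\pi\ell)$.
\end{lemma}

\begin{proof}
For $\ell\le\ell'$, summing first over $k'$ gives
\begin{equation}\label{eq:abs}
|\Sigma_{\ell\ell'}|\le\sum_{k,k'\ge0}|a_{\ell+k}\,a_{\ell'+k'}\,r(k-k')|\lesssim \ell^{-d}(\ell')^{d-1}.
\end{equation}
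Since $d<\frac12$, the Schur test with weights $\ell^{-1/2}$ proves boundedness. By Riemann sums,
\[
\ell v_\ell\longrightarrow\frac{H(2H-1)}{g(0)\Gamma(-d)^2}\int_1^\infty\!\!\int_1^\infty(xy)^{-1-d}|x-y|^{2d-1}dx\,dy .
\]
The integral equals $2\Gamma(2d)\Gamma(1-d)/\Gamma(1+d)$. The reflection formula for $\Gamma$ reduces the limit to $d\tan(\pi d)/\pi$.
\end{proof}

\subsection{Gaussian inequalities}
For scalar step functions write
\[
\langle f,g\rangle_H=\iint f(s)g(t)\phi(s-t)\,ds\,dt=c_H\int\hat f\,\overline{\hat g}\,|\xi|^{1-2H}d\xi,
\]
where $\phi(s)=H(2H-1)|s|^{2H-2}$. This is the covariance of the corresponding Wiener integrals.

\begin{lemma}\label{lem:corr}
\begin{enumerate}
\item[(i)] If $f$ is supported in $[0,2]$, then $|\int f\psi|\lesssim\|f\|_H\|\psi\|_{C^1[-1,3]}$.
\item[(ii)] If also $g$ is supported in $[j,j+2]$, $j\ge1$, then $|\langle f,g\rangle_H|\lesssim j^{2H-2}\|f\|_H\|g\|_H$. When $\int f=0$, the exponent improves to $2H-3$.
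\item[(iii)] If $f$ is constant between consecutive integers and $g$ is supported in $[-\ell,\ell]$, $\ell\le1$, then $|\langle f,g\rangle_H|\lesssim\ell^{H(1-H)}\|f\|_H\|g\|_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(1+\xi^2)^{-1}\le|\xi|^{1-2H}$, the norm $\|f\|_H$ controls the Sobolev norm of order $-1$. Multiplying $\psi$ by a cutoff gives (i).

In (ii) we may assume $j\ge5$. By (i), the function $\psi=\phi*g$ and its derivative are bounded on $[-1,3]$ by $Cj^{2H-2}\|g\|_H$ and $Cj^{2H-3}\|g\|_H$. Apply (i) again, to $\psi$ or to $\psi-\psi(0)$.

For (iii), split the Fourier integral at $|\xi|=A=\ell^{H-1}$, where we may assume $A\ge2\pi$. The function $\xi\hat f(\xi)$ is $2\pi$-periodic, so the part of $\|f\|_H^2$ above $A$ is at most $CA^{-2H}\|f\|_H^2$. By (i) and scaling, $|\hat g(\xi)|\lesssim\ell^{1-H}\|g\|_H$ for $|\xi|\le1/\ell$. So the part of $\|g\|_H^2$ below $A$ is at most $C(A\ell)^{2-2H}\|g\|_H^2$. The Cauchy--Schwarz inequality finishes the proof.
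\end{proof}

In the next two lemmas, $\mathfrak h_1,\dots,\mathfrak h_k$ are finite-dimensional subspaces of a centered Gaussian space. The number $\rho_{ij}$ is the largest correlation between an element of $\mathfrak h_i$ and an element of $\mathfrak h_j$, and $F_i$ is measurable with respect to $\mathfrak h_i$.

\begin{lemma}[{Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}}]\label{lem:holder}
If $\sum_{j\ne i}\rho_{ij}\le\eta$ for every $i$, then $E\prod_i|F_i|\le\prod_i\|F_i\|_{1+\eta}$.
\end{lemma}

The cited theorem requires that the joint covariance be at most $1+\eta$ times its block diagonal part. This follows from the assumption by the Schur test. The next argument is that of Nourdin and Nualart \cite{NN}.

\begin{lemma}\label{lem:rank}
Let $q\ge2$. If each $F_i\in L^q$ is orthogonal to the Wiener chaoses of orders $0$ and $1$, then
\[
\Big\|\sum_iF_i\Big\|_q\le C_q\Big(\sum_{i,j}\rho_{ij}^2\Big)^{1/2}\max_i\|F_i\|_q ,
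\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $D$, $\delta$ and $\mathsf N$ be the Malliavin derivative, the divergence and the number operator. We have $F_i=\delta^2u_i$ with $u_i=D^2(\mathsf N(\mathsf N-1))^{-1}F_i$. The multiplier theorem and Meyer's inequalities \cite[Sections 1.4 and 1.5]{Nua} give $\|D^lu_i\|_q\le C_q\|F_i\|_q$ for $l\le2$, and
\[
\Big\|\sum_iF_i\Big\|_q\le C_q\sum_{l\le2}\Big\|\sum_iD^lu_i\Big\|_q .
\]
Since $D^lu_i$ takes values in $\mathfrak h_i^{\otimes(l+2)}$, we have $|\langle D^lu_i,D^lu_j\rangle|\le\rho_{ij}^2|D^lu_i||D^lu_j|$. Now use the triangle inequality in $L^{q/2}$.
\end{proof}

\section{Cut times of fractional noise}

In this section $P$ is the law of $(Z_k,Y_k)_{k\le0}$. We construct laws under which the past and the future of a time $t$ are independent. We then show that their average over $t$ stays comparable to $P$.

\subsection{The cut measures}
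Let $n>w$, $I_n=\{-2n+1,\dots,-n\}$ and $t\in I_n$. We omit the superscript $t$ from $\theta_j^t$ and $\varepsilon_j^t$. By \eqref{eq:FH},
\begin{equation}\label{eq:bt}
b_t:=E\exp\Big(-\frac12\sum_{t<j\le0}|\theta_j|^2\Big)=\big(a_0^{2|t|}D_{|t|}(\mathsf f)\big)^{-N/2}\asymp n^{-\beta_0}.
\end{equation}
Indeed, the expectation is $\det(I+\Sigma)^{-N/2}$ with $\Sigma$ truncated at size $|t|$. Moreover, $I+\Sigma$ is the covariance of $\varepsilon$, a triangular image of $Z$ with diagonal $a_0$.

Let $P_t^-$ be the law of $(Z_k)_{k\le t}$ reweighted by $b_t^{-1}\exp(-\frac12\sum_{t<j\le0}|\theta_j|^2)$. It is centered Gaussian, with smaller covariance than under $P$. For $(Z_j)_{t<j\le0}$ we consider two laws:
\begin{itemize}
\item the law $\mu_t^0$ under which the $\varepsilon_j$ are independent and standard, which is the conditional law given a zero past;
\item the stationary law $\mu_t^1$.
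\end{itemize}
Put $Q_t^i=P_t^-\otimes\mu_t^i$ for $i=0,1$, and fix $i$. By \eqref{eq:AR}, the density of $Q_t^i$ with respect to the stationary law is
\[
q_t=b_t^{-1}\exp\Big(\sum_{t<j\le0}\zeta_j\Big),\qquad \zeta_j=\theta_j\cdot\varepsilon_j+\xi_j .
\]
Here $\xi_j$ is the logarithm of the ratio of the conditional densities of $Z_j$, given $Z_{t+1},\dots,Z_{j-1}$, under $\mu_t^i$ and $\mu_t^0$.

\begin{lemma}\label{lem:good}
For all $\epsilon,\delta>0$ there is a constant $K$, independent of $n$ and $t$, such that the following event $G_t$ has $Q_t^i(G_t)\ge1-\delta$:
\[
\sum_{t'<j\le0}\zeta_j\le K+(\beta_i-\beta_0+\epsilon)\log\frac{n}{1+t'-t}\qquad\text{for all }t'\in I_n,\ t'\ge t .
\]
\end{lemma}

\begin{proof}
We work under $Q_t^i$ and put $\ell=j-t$. Write $\varepsilon_j=\lambda_\ell\tilde e_j+\Delta_j$, where $\Delta_j$ is the conditional mean given the earlier variables and the $\tilde e_j$ are independent and standard. For $i=0$ we have $\lambda_\ell=1$ and $\Delta_j=0$. For $i=1$,
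\[
\lambda_\ell^2=a_0^2D_\ell(\mathsf f)/D_{\ell-1}(\mathsf f)\ge1,\qquad N\lambda_\ell^2+E|\Delta_j|^2=N(1+v_\ell).
\]
In both cases $\lambda_\ell^2-1$, $E|\Delta_j|^2$ and $E|\theta_j|^2$ are $O(1/\ell)$, and
\[
\xi_j=\tfrac12(|\varepsilon_j|^2-|\tilde e_j|^2)-N\log\lambda_\ell .
\]
Thus $E\zeta_j=0$ for $i=0$, and $E\zeta_j=\frac12Nv_\ell-N\log\lambda_\ell$ for $i=1$. By \eqref{eq:FH}, $N\sum_{\ell\le L}\log\lambda_\ell=\beta_0\log L+O(1)$ in the latter case. Together with Lemma \ref{lem:theta} this gives
\[
\sum_{t'<j\le0}E\zeta_j\le C_\epsilon+\Big(\beta_i-\beta_0+\frac\epsilon2\Big)\log\frac n{1+t'-t}.
\]

The centered variable $\zeta_j-E\zeta_j$ is the sum of the martingale difference
\[
M_j=\lambda_\ell(\theta_j+\Delta_j)\cdot\tilde e_j+\tfrac12(\lambda_\ell^2-1)(|\tilde e_j|^2-N)
\]
and of $A_j$, the centered version of $\theta_j\cdot\Delta_j+\frac12|\Delta_j|^2$. They have $L^2$ norms $O(\ell^{-1/2})$ and $O(1/\ell)$. They lie in the second chaos, where the $L^2$ and $L^4$ norms are equivalent.

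For $k\ge0$ let $\Xi_k$ be the maximum of $|\sum_{t'<j\le0}(M_j+A_j)|$ over the $t'$ with $2^{-k-1}n<1+t'-t\le2^{-k}n$. For the indices involved, $\sum1/\ell\lesssim k+1$. By Doob's inequality the martingale part of $\Xi_k$ has $L^4$ norm $O(\sqrt{k+1})$.

The covariance of $(\theta_j,\Delta_j)$ over these indices has trace $O(k+1)$. Its operator norm is bounded, by Lemma \ref{lem:theta} and the identity $\Delta_j=\varepsilon_j-\lambda_\ell\tilde e_j$. Its squared Hilbert--Schmidt norm is therefore $O(k+1)$, and so is the variance of $\sum_{t'<j\le0}A_j$. Moving $t'$ within its range changes this sum by at most $\sum|A_j|$ over one dyadic interval, which is bounded in $L^4$. Hence $E\,\Xi_k^4\lesssim(k+1)^2$, and
\[
\sum_{k\ge0}Q_t^i\Big(\Xi_k>K+\frac\epsilon2k\log2\Big)\lesssim\sum_{k\ge0}\frac{(k+1)^2}{(K+\epsilon k)^4}.
\]
The right side tends to zero as $K\to\infty$.
\end{proof}

\subsection{The second moment}

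\begin{lemma}\label{lem:second}
For $t\le t'$ in $I_n$ and $\ell=t'-t$,
\[
E[q_tq_{t'}\one_{G_t}]\le Ce^K\Big(\frac n{1+\ell}\Big)^{\beta_i+\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $\chi_j=\sum_{t<k\le t'}a_{j-k}Z_k$ for $j>t'$, so that $\theta_j^{t'}=\theta_j+\chi_j$. In $q_t$, bound the terms with $j>t'$ by the definition of $G_t$. Then integrate out $(Z_j)_{j>t'}$, which turns $q_{t'}$ into the density of $P_{t'}^-$. We obtain
\begin{equation}\label{eq:sm}
E[q_tq_{t'}\one_{G_t}]\le\frac{e^K}{b_tb_{t'}}\Big(\frac n{1+\ell}\Big)^{\beta_i-\beta_0+\epsilon}E'e^{-\mathfrak q/2},
\end{equation}
where
\[
\mathfrak q=\sum_{t<j\le t'}|\theta_j|^2+\sum_{t'<j\le0}|\theta_j+\chi_j|^2 .
\]
Under $E'$ the past $(Z_k)_{k\le t}$ is stationary, and $(Z_k)_{t<k\le t'}$ is independent of it and distributed as under $\mu_t^i$. The expectation of $e^{-\mathfrak q/2}$ decreases when the covariance increases. It therefore suffices to bound it for $i=0$.

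Compare $\mathfrak q$ with
\[
\mathfrak q'=\sum_{t<j\le0}|\theta_j|^2+\sum_{t'<j<\infty}|\chi_j|^2 .
\]
The two sums in $\mathfrak q'$ are independent under $E'$. Adding $\sum_{t<j\le t'}|\varepsilon_j|^2$ to the second gives the Toeplitz form with symbol $1/\mathsf f$. Thus
\[
E'e^{-\mathfrak q'/2}=b_t\big(a_0^{-2\ell}D_\ell(1/\mathsf f)\big)^{-N/2}\asymp n^{-\beta_0}(1+\ell)^{-\beta_0}.
\]

A nonnegative Gaussian quadratic form with operator $U$ satisfies $E'e^{-\mathfrak q/2}=\det(I+U)^{-1/2}$. On nonnegative operators, $\log\det(I+U)$ is $1$-Lipschitz for the trace norm. The trace norm of $\mathfrak q-\mathfrak q'$ is at most
\begin{equation}\label{eq:trace}
2\sum_{t'<j\le0}\|\theta_j\|_2\|\chi_j\|_2+\sum_{j>0}\|\chi_j\|_2^2 ,
\end{equation}
where the norms can be taken under $P$, since this increases them. With $u=j-t'$, \eqref{eq:abs} and the bound $\sum_{k,k'\le\ell}|r(k-k')|\lesssim\ell^{2H}$ give
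\[
\|\theta_j\|_2\lesssim(\ell+u)^{-1/2},\qquad \|\chi_j\|_2\lesssim\min(u^{-1/2},\ell^Hu^{-1-d}).
\]
Split the first sum in \eqref{eq:trace} at $u=\ell$, and use $u>n\ge\ell$ in the second. Both sums are bounded. Hence $E'e^{-\mathfrak q/2}\lesssim n^{-\beta_0}(1+\ell)^{-\beta_0}$, and the lemma follows from \eqref{eq:bt} and \eqref{eq:sm}.
\end{proof}

We now add the observations. Let $\tilde Q_t^i$ be the law under which $Z$ is distributed as $Q_t^i$ and $Y$ is given by \eqref{eq:obs}, except that $Y_k=\sigma W_k$ for $t<k\le t+w$. Under this law,
\begin{equation}\label{eq:indep}
\big((Z_k)_{k\le t},(Y_k)_{k\le t+w}\big)\quad\text{and}\quad\big((Z_k)_{k>t},(Y_k)_{k>t+w}\big)\quad\text{are independent.}
\end{equation}
Let $\bar q_n$ be the density of $n^{-1}\sum_{t\in I_n}\tilde Q_t^i$ with respect to $P$.

\begin{proposition}[Cut times]\label{prop:cut}
If $\beta_i<1$, the sequence $\bar q_n$ is uniformly integrable, and $E[\bar q_nF]\to E[F]$ for every bounded function $F$ of $(Z_k,Y_k)_{k\le0}$.
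\end{proposition}

\begin{proof}
The density of $\tilde Q_t^i$ is $q_t\omega_t$, where
\[
\omega_t=\prod_{t<k\le t+w}\exp\Big(\frac{|h_k|^2-2Y_k\cdot h_k}{2\sigma^2}\Big),\qquad h_k=h(Z_k,\dots,Z_{k-w}).
\]
Under $Q_t^i$ the vectors $Z_k$ are centered Gaussian with bounded variances. So $\omega_t$ is tight under $\tilde Q_t^i$, uniformly in $t$ and $n$.

Choose $\epsilon<1-\beta_i$, fix $\delta>0$, and take $K$ so large that $G_t'=G_t\cap\{\omega_t\le K\}$ has $\tilde Q_t^i(G'_t)\ge1-2\delta$. The function $n^{-1}\sum_tq_t\omega_t\one_{G'_t}$ is within $2\delta$ of $\bar q_n$ in $L^1$. By Lemma \ref{lem:second}, its second moment is at most
\[
\frac{CK^2e^K}{n}\sum_{\ell<n}\Big(\frac n{1+\ell}\Big)^{\beta_i+\epsilon},
\]
which is bounded in $n$. This proves uniform integrability.

On a fixed finite set of times, the law of $Z$ under $\mu_t^1$ is the stationary one. Under $\mu_t^0$ it converges to the stationary one in total variation as $t\to-\infty$, because $Z$ is purely nondeterministic. The convergence therefore holds when $F$ depends on finitely many variables. Uniform integrability extends it to all bounded $F$.
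\end{proof}

\section{Stability of the filter}

\begin{theorem}[General observations]\label{thm:all}
If $Nd\tan(\pi d)<2\pi$, then for every $w$, every continuous $h$ and every $\sigma>0$ we have $\cT=\cY$ up to null sets. In particular the filter is stable.
\end{theorem}

\begin{proof}
Let $F$ be a bounded function of finitely many $Z_k$, $k\le0$. Put
\[
\pi=E[F|\cY],\qquad \Psi=E[F|\cT]-\pi,\qquad \pi_t=E[F|Y_{t+w+1},\dots,Y_0].
\]
Let $n$ be large and $t\in I_n$. Under $\tilde Q_t^1$ the second family in \eqref{eq:indep} has the same law as under $P$. Hence the conditional expectation of $F$ given $\cY\vee\cZ_t$ under $\tilde Q_t^1$ is $\pi_t$. Both $\pi$ and $\Psi$ are measurable with respect to this $\sigma$-algebra, and $\tilde Q_t^1\ll P$. It follows that
\[
\tilde Q_t^1[(F-\pi)\Psi]=\tilde Q_t^1[(\pi_t-\pi)\Psi].
\]
Averaging over $t$ gives
\[
\big|E[\bar q_n(F-\pi)\Psi]\big|\le2\|F\|_\infty E\Big[\bar q_n\sup_{t\le-n}|\pi_t-\pi|\Big].
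\]
The right side tends to zero by martingale convergence and uniform integrability. By Proposition \ref{prop:cut} the left side tends to $E[(F-\pi)\Psi]=E[\Psi^2]$. So $\Psi=0$. Products of such $F$ with bounded $\cY$-measurable variables are total in $L^2(\cY\vee\cZ_0)$, and therefore $\cT=\cY$.
\end{proof}

\begin{theorem}[Even observations]\label{thm:even}
Let $Nd^2<2$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] If $h$ is continuous and even, then $E[F|\cT]=0$ for every odd integrable function $F$ of $(Z_k)_{k\le0}$.
\item[(ii)] The filter for the quadratic observation is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By density we may assume that $F$ is bounded and depends on finitely many variables. The law $\tilde Q_t^0$ is invariant under changing the signs of all $Z_j$, $j>t$, while keeping $Y$ fixed. For large $n$ this operation changes the sign of $F$ and fixes $\Psi=E[F|\cT]$, which has a $\cY\vee\cZ_t$-measurable version. Hence $E[\bar q_nF\Psi]=0$, and Proposition \ref{prop:cut} gives $E[\Psi^2]=0$.

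(ii) It remains to prove \eqref{eq:stab} for even $\varphi$. We use an observability argument, as in \cite{vHobs}. Let $\mathsf I$ denote mutual information. By stationarity, the chain rule and data processing,
\begin{align*}
n\,\mathsf I(Y_1;\cT\,|\,\cY)&\le\sum_{j=1}^n\mathsf I(Y_1;\cZ_{-j}\,|\,\cY)=\mathsf I(Y_1,\dots,Y_n;\cZ_{-1}\,|\,\cY)\\
&\le\mathsf I(Z_0,\dots,Z_n;\cZ_{-1})+\mathsf I(Z_0;Y_0\,|\,\cZ_{-1}).
\end{align*}
The first term on the right is $\frac N2\log(a_0^{2n+2}D_{n+1}(\mathsf f))=O(\log n)$. The second is finite, since $h(Z_0,Z_{-1})$ is square integrable and the noise is Gaussian. So $\mathsf I(Y_1;\cT|\cY)=0$, and $Y_1$ has the same conditional law given $\cT$ as given $\cY$. Dividing conditional characteristic functions by that of $\sigma W_1$, we see that the same is true of $h(Z_1,Z_0)$. This matrix contains the block $Z_0Z_0^T$, which determines every even function of $Z_0$.
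\end{proof}

\section{Reconstruction from one bit}

In this section the observation is quadratic and $\beta_0>1$.

\begin{theorem}[One bit is remembered]\label{thm:bit}
Let $Nd^2>2$, and let $\mathfrak s$ be the sign of the first coordinate of $Z_0$. For the quadratic observation,
\[
\lim_{\sigma\to0}\ \sup_{n\ge1}E\big|Z_n-E[Z_n\,|\,\mathfrak s,Y_1,\dots,Y_n]\big|^2=0,
\]
whereas $E[Z_n|Y_1,\dots,Y_n]=0$ for all $n$ and $\sigma$. In particular the filter is unstable for all sufficiently small $\sigma>0$.
\end{theorem}

The proof is an induction over scales and is completed in Section \ref{sec:end}.

\subsection{Decoders}
We shall fix an integer $m\ge2$ and a number $\delta\in(0,\frac12]$. Let $L$ be a multiple of $m$. The $j$-th \emph{cell} is the interval $((j-1)L,jL]$, and the $j$-th \emph{block} is the union of cells $j$ and $j+1$. Let $V_j\in(\R^N)^m$ list the increments of $L^{-H}B$ over the $m$ equal parts of cell $j$, and let $S_j$ be their sum. The joint law of these vectors does not depend on $L$.

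\begin{definition}[Decoder]
A decoder of length $L$ is a Borel function of $Y_2,\dots,Y_{2L}$ which returns estimates $y,y'\in(\R^N)^m$ and a confidence $x\ge1$. It \emph{succeeds} if there is a sign $s$ with
\[
|y-sV_1|\le\delta|V_1|,\qquad |y'-sV_2|\le\delta|V_2|,
\]
and otherwise it \emph{fails}. Its cost is $c=x\one_{\mathrm{fail}}+1/x$. It has \emph{level} $\alpha\in(0,1)$ if $x\le2/\alpha$ and $E[c]\le\alpha$.
\end{definition}

A decoder of level $\alpha$ fails with probability at most $\alpha$. Since $c\le3/\alpha$, it also satisfies
\begin{equation}\label{eq:cp}
\|c\|_{1+\eta}\le3\alpha^{1-2\eta},\qquad0<\eta<1 .
\end{equation}

Apply one decoder to every block, and denote the results by $y_j,y_j',x_j,c_j$ and, on success, $s_j$. They are measurable with respect to the Gaussian space $\mathfrak h_j$ spanned by the $Z_k$ and $W_k$ of block $j$. By Lemma \ref{lem:corr}(ii), these spaces satisfy
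\begin{equation}\label{eq:rho}
\rho_{ij}\lesssim(1+|i-j|)^{2H-2}.
\end{equation}

Two estimates, each within $\delta|V|$ of $V$ or $-V$, have a positive inner product exactly when their signs agree. We therefore define \emph{aligning signs} by
\[
o_1=1,\qquad o_{j+1}=o_j\sgn(y_j'\cdot y_{j+1}),
\]
with $\sgn0=1$. The product $o_js_j$ is constant along any run of successful blocks.

Let $\bar y_j$ be the sum of the entries of $y_j$. Put $G_j=s_j\bar y_j$ if block $j$ succeeds, and $G_j=S_j$ if it fails. The errors $G_j-S_j$ could add up to far more than the increments we want to estimate. The next lemma shows that, after a linear correction, they cancel. Put $\kappa=\frac12\min(H-\frac12,1-H)$.

\begin{lemma}[Cancellation of errors]\label{lem:cancel}
Let $\delta$ be small enough, depending on $m$, $N$ and $H$. Each decoder has a deterministic $N\times N$ matrix $\Gamma$ with $\|\Gamma-I\|\le\frac12$ such that, for all intervals $J$ and all $q\ge2$,
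\[
\Big\|\sum_{j\in J}(\Gamma^{-1}G_j-S_j)\Big\|_q\le C_q|J|^{H-\kappa}.
\]
The constant does not depend on $L$, $\sigma$ or the decoder.
\end{lemma}

\begin{proof}
The stationary sequence $F_j=G_j-S_j$ satisfies $|F_j|\le\sqrt m\,\delta|V_j|$. Replacing $Z$ by $-Z$ and keeping $W$ fixed leaves $Y$ unchanged and changes the sign of $F_j$. Hence $F_j$ is centered, and its first chaos component $F_j^{(1)}$ does not involve $W$.

Rescale time so that $L=1$. Then $F_1^{(1)}=\int\psi\,dB$, where $\psi$ is a matrix-valued step function on $[0,2]$ whose entries have $\|\cdot\|_H\le C_m\delta$. Put $\Gamma=I+\int\psi(s)\,ds$. By Lemma \ref{lem:corr}(i), $\|\Gamma-I\|\le\frac12$ for small $\delta$. Now write
\[
G_j-\Gamma S_j=\big(F_j^{(1)}-(\Gamma-I)S_j\big)+\big(F_j-F_j^{(1)}\big).
\]
The first term is a Wiener integral whose kernel has integral zero. By Lemma \ref{lem:corr}(ii) its covariances are summable, so its sum over $J$ is Gaussian with variance $O(|J|)$. By Lemma \ref{lem:rank} and \eqref{eq:rho}, the sum of the second terms has $L^q$ norm at most
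\[
C_q\Big(\sum_{i,j\in J}(1+|i-j|)^{4H-4}\Big)^{1/2}\lesssim|J|^{H-\kappa},
\]
because $H-\kappa>\max(\frac12,2H-1)$.
\end{proof}

\subsection{Passing to the next scale}

\begin{proposition}\label{prop:step}
There are $m$, $\delta$, $\nu>0$ and $\alpha_*>0$, depending only on $N$ and $H$, with the following property. If there is a decoder of length $L$ and level $\alpha\le\alpha_*$, then there is one of length $ML$ and level $\alpha'=\alpha^{1+\nu}$, where $M=m\lceil\alpha^{-1/12}\rceil$.
\end{proposition}

\begin{proof}
\emph{Step 1: the constants.}
Choose $\beta',\beta''$ with $1<\beta'<\beta''<\min(\beta_0,2)$, and put $\nu=(\beta'-1)/24$. Choose $\eta\in(0,\nu/4]$ with $\beta_0(1-2\eta)>\beta''$, and $\gamma\in(0,\frac14)$ with $\beta''(1-2\gamma)\ge\beta'$. Put $\tau=\gamma\kappa/3$. Take $m\ge36/\tau$, and then $\delta$ as in Lemma \ref{lem:cancel}. Two large integers $K$ and $n_0$ are chosen in Step 2. Finally $\alpha_*$ is small, so that $M$ is large compared with all these constants.

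The new block consists of the old cells $1,\dots,2M$ and contains the old blocks $1,\dots,2M-1$. Put
\[
R=\lceil M^{1-\gamma}\rceil,\qquad \mathbb T=\{R,\dots,2M-R\}.
\]
We regard $\{0\}\cup\mathbb T$ as a subset of the circle $\mathbb Z/2M\mathbb Z$, with distance $\dist$. To \emph{flip} a sequence at $t$ means to change the signs of its terms with index $j>t$. A flip at $0$ is only a global change of sign.

\emph{Step 2: a test for a flip.}
Let $p$ be the density of $U=(U^-,U^+)$, where $U^-=(Z_1,\dots,Z_{n_0})$ and $U^+=(Z_{n_0+1},\dots,Z_{2n_0})$. Put
\[
T(U)=\log\frac{p(U^-,-U^+)}{p(U^-,U^+)} .
\]
This is a bilinear form in $U^-$ and $U^+$, and $Ee^{T}=1$. The average of the two covariance matrices is block diagonal. So the formula for the Hellinger integral of two Gaussian laws, and \eqref{eq:FH}, give
\[
Ee^{T/2}=\Big(\frac{D_{2n_0}(\mathsf f)}{D_{n_0}(\mathsf f)^2}\Big)^{N/2}\lesssim n_0^{-\beta_0}.
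\]
By H\"older's inequality, $\|e^{T/2}\|_{1+\eta}\le(Ee^{T/2})^{1-2\eta}$. Given $K$, we can therefore choose $n_0$ so that
\begin{equation}\label{eq:onetest}
\|e^{T/2}\|_{1+\eta}\le\Lambda^{-\beta''},\qquad\Lambda=Kn_0 .
\end{equation}

Consider the scales $r_i=\lceil M^\gamma\rceil\Lambda^i$, $i\ge0$, for which $n_0r_i\le R$. For $t\in\mathbb T$, take $n_0$ consecutive groups of $r_i$ cells on each side of the boundary between cells $t$ and $t+1$. Let $U_{t,i}$ list the sums of $r_i^{-H}S_j$ over these groups. It has the law of $U$. Let $T_t=T_t(S)$ be the sum $\sum_iT(U_{t,i})$, truncated to $[-4\log M,4\log M]$. The same formula defines $T_t$ for any sequence in place of $S$.

Give the space $\mathfrak h_t$ the index $i=-1$, and the span of $U_{t,i}$ the index $i$. By Lemma \ref{lem:corr}(iii), the spaces with indices $i$ and $i'$ have correlation at most $CK^{-H(1-H)|i-i'|}$, where $C$ does not depend on $n_0$. Choose $K$ so large that Lemma \ref{lem:holder} applies to these spaces, and so that \eqref{eq:rho} gives $\rho_{ij}\le\eta$ for blocks with $|i-j|>K$.

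If $k$ is the number of scales, then $\Lambda^{-k}\lesssim M^{-(1-2\gamma)}$. The truncation increases $e^{T_t/2}$ by at most $M^{-2}$. From \eqref{eq:cp} and \eqref{eq:onetest} we conclude that the variables
\[
\mathsf A=\sum_{t\in\mathbb T}e^{T_t/2}c_t,\qquad \mathsf D=\sum_{|i-j|>K}c_ic_j
\]
satisfy
\begin{equation}\label{eq:AD}
E\mathsf A\lesssim M^{1-\beta'}\alpha^{1-2\eta},\qquad E\mathsf D\lesssim M^2\alpha^{2-4\eta}.
\end{equation}

\emph{Step 3: the new decoder.}
For $j<2M$ put $\hat S_j=o_j\Gamma^{-1}\bar y_j$, and replace this vector by zero if its norm exceeds $2M^\tau$. Put $\hat S_{2M}=0$. Define weights
\[
\mathsf w_0=1,\qquad \mathsf w_t=e^{T_t(\hat S)/2}/x_t\quad(t\in\mathbb T),
\]
and let $\hat t$ be the first maximizer. Flip $\hat S$ at $\hat t$, sum the result over consecutive groups of $M/m$ cells, and multiply by $M^{-H}$. This is the estimate of the two new cell vectors $V_1',V_2'$. The new confidence is
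\[
x'=\min\Big\{\frac2{\alpha'},\ \min_{|i-j|>K}x_ix_j,\ \min_{\dist(t,\hat t)>4R}\frac{\mathsf w_{\hat t}}{\mathsf w_t}\Big\}\ge1 .
\]
Let $c'$ be the new cost.

\emph{Step 4: the regular event.}
Let $\Omega_0$ be the event that $|V_1'|,|V_2'|\ge M^{-\tau}$ and that, for all intervals $J$ of cells in the new block,
\[
\Big|\sum_{J}S_j\Big|\le M^\tau|J|^H,\qquad \Big|\sum_J(\Gamma^{-1}G_j-S_j)\Big|\le M^\tau|J|^{H-\kappa}.
\]
The vectors $V_1',V_2'$ have a fixed bounded density on $\R^{mN}$. Together with Lemma \ref{lem:cancel} for large $q$ and a union bound, this gives
\begin{equation}\label{eq:reg}
P(\Omega_0^c)\lesssim M^{-36}\le\alpha^3 .
\end{equation}

Suppose that $\Omega_0$ holds and that any two failing blocks have indices at most $K$ apart. Let $t_0$ be the index of a failing block, if there is one. The product $o_js_j$ has constant values $s^-$ for $j<t_0-K$ and $s^+$ for $j>t_0+K$. If one of these ranges is empty, we choose its sign arbitrarily. Put $S_j^*=s^-S_j$ for $j\le t_0$ and $S_j^*=s^+S_j$ for $j>t_0$. If no block fails, let $s^-=s^+$ be the common value of $o_js_j$, and put $S^*=s^-S$.

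On $\Omega_0$ no successful estimate is replaced by zero. There are at most $2K+2$ exceptional cells, each contributing $O(M^\tau)$. Hence, for all intervals $J$,
\begin{equation}\label{eq:approx}
\Big|\sum_J(\hat S_j-S_j^*)\Big|\lesssim M^\tau|J|^{H-\kappa}.
\end{equation}
So the entries of $U_{t,i}$ computed from $\hat S$ and from $S^*$ have size $O(M^\tau)$ and differ by $O(M^{\tau-\gamma\kappa})$. Therefore
\[
|T_t(\hat S)-T_t(S^*)|\le CM^{2\tau-\gamma\kappa}\log M\le1 .
\]
Moreover, $T_t(S^*)=T_t$ if $s^-=s^+$ or $|t-t_0|\ge R$. If $s^-\ne s^+$ and $t_0\in\mathbb T$, then $T_{t_0}(S^*)=-T_{t_0}$.

\emph{Step 5: the cost.}
Keep the assumptions of Step 4. Put $t^*=t_0$ if $s^-\ne s^+$ and $t_0\in\mathbb T$, and $t^*=0$ otherwise. We claim that
\begin{equation}\label{eq:claim}
\frac{\mathsf w_t}{\mathsf w_{t^*}}\le\Theta:=3(\mathsf A+M^4\mathsf D)\qquad\text{whenever }\dist(t,t^*)>2R .
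\end{equation}
For such $t\in\mathbb T$ we have $T_t(S^*)=T_t$, and so $\mathsf w_t\le e^{1/2}e^{T_t/2}c_t$. This proves the claim if $t^*=0$. If $t^*=t_0$, then block $t_0$ fails, so $x_{t_0}\le c_{t_0}$ and
\[
1/\mathsf w_{t_0}\le e^{1/2}e^{T_{t_0}/2}c_{t_0}.
\]
This proves the claim for $t=0$. For $t\in\mathbb T$, multiply the two bounds and use $e^{T_t/2},e^{T_{t_0}/2}\le M^2$ and $2R>K$.

Suppose that $\dist(\hat t,t^*)\le4R$. Then $S^*$ flipped at $\hat t$ agrees with $S$ or with $-S$ outside an arc of at most $5R$ cells. By \eqref{eq:approx} and the definition of $\Omega_0$, the new estimates have error
\[
O(M^{\tau-\kappa}+M^{\tau-\gamma H})\le\delta M^{-\tau},
\]
and the new decoder succeeds. Failure thus implies $\dist(\hat t,t^*)>4R$, and then $x'\le\mathsf w_{\hat t}/\mathsf w_{t^*}\le\Theta$.

Next we show that $\mathsf w_t/\mathsf w_{\hat t}\le\Theta$ whenever $\dist(t,\hat t)>4R$. If $\dist(\hat t,t^*)\le2R$, this follows from \eqref{eq:claim} and $\mathsf w_{\hat t}\ge\mathsf w_{t^*}$. Otherwise \eqref{eq:claim}, applied to $\hat t$, gives $\Theta\ge1\ge\mathsf w_t/\mathsf w_{\hat t}$. Since also $1/(x_ix_j)\le c_ic_j$, we have proved that $c'\le\alpha'/2+\mathsf D+2\Theta$.

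If instead two blocks $i,j$ with $|i-j|>K$ fail, then $1\le x'\le x_ix_j\le\mathsf D$, so $c'\le2\mathsf D$. On $\Omega_0^c$ we use $c'\le3/\alpha'$. Combining these cases with \eqref{eq:AD} and \eqref{eq:reg},
\[
E[c']\le\frac{\alpha'}2+C\big(\alpha^{1+2\nu-2\eta}+\alpha^{3/2-4\eta}+\alpha^{2-\nu}\big).
\]
Each of the three exponents exceeds $1+\nu$. Hence $E[c']\le\alpha'$ if $\alpha_*$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bit}}\label{sec:end}
Consider a fixed number, at least two, of consecutive increments. When none of them is zero, their noiseless quadratic observations determine them up to one common sign. The observation map is continuous and proper. So a measurable least squares estimator converges to them almost surely, up to sign, as $\sigma\to0$.

Given $\alpha_0\le\alpha_*$, this estimator with the constant confidence $2/\alpha_0$ is a decoder of length $L_0=m$ and level $\alpha_0$, provided that $\sigma$ is small. Proposition \ref{prop:step} then gives decoders of lengths $L_{k+1}=M_kL_k$ and levels $\alpha_{k+1}=\alpha_k^{1+\nu}$ for all $k$.

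We first estimate $(Z_1,Z_n)$, up to one common sign, from $Y_2,\dots,Y_n$. For $n<2m$ least squares suffices. Otherwise let $k^*$ be the largest $k$ with $2L_k\le n$, and put $p_k=L_k\lfloor n/L_k\rfloor$. We apply the decoders to all blocks in the following stretches:
\begin{itemize}
\item at scale $k^*$, the stretch $(0,p_{k^*}]$;
\item at each scale $k<k^*$, the stretches $(0,2L_{k+1}]$ and $(p_{k+1}-2L_{k+1},p_k]$.
\end{itemize}
Each stretch at a scale $k<k^*$ contains a distinguished block of scale $k+1$, respectively $(0,2L_{k+1}]$ and $(p_{k+1}-2L_{k+1},p_{k+1}]$. This is the first, respectively the last, block of a stretch at scale $k+1$.

At scale $k$ we use at most $5M_k$ blocks. Except with probability
\[
C\sum_k(M_k\alpha_k+\alpha_k^3)\lesssim\alpha_0^{11/12},
\]
all of them succeed and $\Omega_0$ holds for all distinguished blocks. On this event the aligning signs make the estimates within each stretch consistent. In a distinguished block, \eqref{eq:approx} shows that the unflipped sums of $\hat S$ estimate $V_1'$ with relative error at most $\delta$, and with the sign of the finer stretch. Their inner product with the output of the coarser decoder therefore gives the relative sign of the two stretches.

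Going up the scales on the left and down on the right, we obtain the first and the last cell vector at scale $0$, with relative error at most $\delta$ and with a common sign. Use them to align the least squares estimates on $(0,m]$ and on $(p_0-m,n]$. As $\sigma\to0$, the errors of these two estimates tend to zero in probability, uniformly in $n$.

Now shift time by one. We have an estimate of $(Z_0,Z_n)$ from $Y_1,\dots,Y_n$, up to a common sign. The first coordinate of $Z_0$ is almost surely nonzero, so $\mathfrak s$ determines this sign with probability close to one. Letting $\sigma\to0$ and then $\alpha_0\to0$, we see that $Z_n$ can be estimated from $\mathfrak s,Y_1,\dots,Y_n$ with an error tending to zero in probability, uniformly in $n$. Projecting the estimate onto a large ball makes the error small in $L^2$ as well. The conditional expectation has an even smaller error.

Finally, $(Z,Y)$ and $(-Z,Y)$ have the same law. So $E[\varphi(Z_n)|Y_1,\dots,Y_n]=0$ for all odd integrable $\varphi$. Taking for $\varphi$ a truncation of the first coordinate shows that the filter is unstable. \qed

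\section{An infinite horizon control problem}

We return to the question of the introduction. Consider the state equation in $\R^N$
\[
dX(t)=(u(t)-X(t))\,dt+dB_t,\qquad X(0)=0,
\]
and the normalized performance functional
\[
J_\rho(u)=-E\left[\int_0^\infty\rho e^{-\rho t}\big(|X(t)|^2+|u(t)|^2\big)dt\right],\qquad\rho>0 .
\]
The controller has initial information $\cG\subset\cZ_0$ and receives the quadratic observations, so that $\cE_t=\cG\vee\sigma(Y_k:1\le k\le t)$. A control is admissible if it is progressively measurable for $\cE_t$ and $E\int_0^\infty e^{-\rho t}|u(t)|^2dt<\infty$. Let $\mathcal V_\rho(\cG)$ be the supremum of $J_\rho$, and let $\mathcal V_\rho$ be its value when $\cG$ is trivial.

\begin{theorem}[Long-run value of initial information]\label{thm:control}
\leavevmode
\begin{enumerate}
\item[(i)] If $N(H-\frac12)^2<2$, then $\lim_{\rho\to0}(\mathcal V_\rho(\cG)-\mathcal V_\rho)=0$ for every $\sigma>0$ and every $\cG\subset\cZ_0$.
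\item[(ii)] If $N(H-\frac12)^2>2$, $\sigma$ is small and $\cG$ is generated by the bit $\mathfrak s$, then $\liminf_{\rho\to0}(\mathcal V_\rho(\cG)-\mathcal V_\rho)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $X=U+O$, where $U_t=\int_0^te^{s-t}u(s)\,ds$ is $\cE_t$-measurable and $O_t=\int_0^te^{s-t}dB_s$. Completing the square gives
\begin{equation}\label{eq:gain}
J_\rho(u)-J_\rho(0)\le\int_0^\infty\rho e^{-\rho t}E\big|E[O_t|\cE_t]\big|^2dt .
\end{equation}
For trivial $\cG$ the right side vanishes by symmetry. Hence $\mathcal V_\rho=J_\rho(0)$.

(i) The stationary process $\bar O_t=\int_{-\infty}^te^{s-t}dB_s$ satisfies $\|\bar O_t-O_t\|_2\to0$. For $s\in[0,1)$, the variable $F_s=E[\bar O_s|\cZ_0]$ is an odd function of $(Z_k)_{k\le0}$. By stationarity and Theorem \ref{thm:even}(i),
\[
\big\|E[\bar O_{n+s}|\cE_{n+s}]\big\|_2\le\big\|E[F_s|\cY\vee\cZ_{-n}]\big\|_2\longrightarrow\big\|E[F_s|\cT]\big\|_2=0 .
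\]
By dominated convergence in $s$, the right side of \eqref{eq:gain} tends to zero with $\rho$.

(ii) Put $\hat Z_k=E[Z_k|\cE_k]$. Let $u(t)=-\epsilon\hat Z_{\lfloor t\rfloor}$ for $t\ge1$, and $u(t)=0$ for $t<1$. At time $t\ge1$, the expected running cost is lower than that of the zero control by at least
\[
2\epsilon\int_1^te^{s-t}E[\hat Z_{\lfloor s\rfloor}\cdot O_t]\,ds-2N\epsilon^2 .
\]
The kernel $\phi$ is positive. So $E[Z_k\cdot O_t]\ge0$ for all $k$, and this covariance is bounded away from zero for $t\ge3$ and $t-2\le k\le t$. Also $\sup_t\|O_t\|_2<\infty$. By Theorem \ref{thm:bit}, for small $\sigma$ the integral is therefore at least some $c_0>0$ for all $t\ge3$. With $\epsilon=c_0/(2N)$, the long-run gain is at least $c_0^2/(2N)$.
\end{proof}

\begin{example}[Three choices of dimension]
For $N=1$, every filter of the form \eqref{eq:obs} is stable when $\frac12<H\le0.97$. For $N=8$, the quadratic filter is stable for all $H\in(\frac12,1)$ and all $\sigma>0$. For $N=32$, every filter of the form \eqref{eq:obs} is stable when $\frac12<H\le0.72$, and the quadratic model has $H_c=\frac34$. Below this value, the whole past of the increments has no long-run value in the control problem above. Above it, with sufficiently accurate observations, a single bit has a positive one.
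\end{example}

\end{document}
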